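# Privacy from Correlated Links: An Exact Condition for Private Distributed Optimization over I.I.D. Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the random variation of a directed network can replace cryptography in smooth, strongly convex distributed optimization. The graphs are drawn independently from a known law, and each agent sees only its own incoming and outgoing arcs. An honest-but-curious coalition may have any size and unlimited computing power. About the agents that have one legitimate neighbor, it should learn only what follows from the minimizer and the other objectives. We prove that this is achievable, to any accuracy and with arbitrarily small statistical error, if and only if every two disjoint links *interact*. Interaction is an explicit condition on the joint law of two links given all the others. If it fails, every algorithm has error at least $1/67$ in accuracy or privacy on scalar quadratics. Independent links never interact. All disjoint links interact under almost every law, and also when independent arcs of a bidirected 2-connected graph are conditioned on strong connectivity. We bound the required number of iterations from both sides by the strength of the interaction, and extend the classification to arbitrary connected trust groups and to unacknowledged links.

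## I. Introduction

In sensor networks, power systems and machine learning, $m$ agents often need to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^m f_i(x),\tag{1}$$

where $f_i$ encodes the data of agent $i$. Gradient tracking solves (1) at a linear rate even over time-varying directed graphs [2], but its messages expose the data.

Three kinds of remedy are common. Differential privacy adds noise at a cost in accuracy [3], [4]. Correlated masks and random weights keep the accuracy but conceal only part of each objective [5], [6]. Homomorphic encryption relies on a computational assumption and on two-way exchanges [7].

Liu, Xie and Chai [1] combine the Advanced Encryption Standard (AES) with random weights. Their method works over time-varying directed graphs, and one legitimate neighbor at the first iteration keeps an agent's gradient unidentifiable. In their worst case, however, the adversary recovers the intermediate states and the successive gradient differences. They leave joint protection of gradients and states open. They also suggest that intermittent contact makes inference harder [1, Remark 3].

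This raises a basic question. *Can time variation turn one legitimate neighbor into complete privacy?* On a static network it cannot be done without computational assumptions. A coalition that separates the honest agents sees everything they exchange. Even on a complete graph, general private computation requires any two possible honest sets to intersect [9]–[11]. See [8] for recent leakage bounds in nonlinear aggregation.

We answer the question for independent and identically distributed (i.i.d.) graphs with a known law, against honest-but-curious coalitions that observe the network only through their members.

1) *An exact condition.* When both endpoints see the state of an arc, as in [1], one legitimate neighbor gives complete privacy if and only if every two disjoint links interact. The coalition may be a majority and may separate the protected agents. Theorem 2 proves this for any family of connected trust groups and any local observations that include the incoming arcs.

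2) *A quantitative version.* In the same setting, let $\gamma$ be the least distance of a pair of disjoint links from non-interaction. For small constant error, $\Omega(1/\gamma)$ iterations are necessary. A number polynomial in $1/\gamma$ and the other parameters, including the size of a circuit for the problem, is sufficient (Theorem 3).

3) *Consequences for standard models.* With independent arcs, as in the simulations of [1], complete privacy is impossible once there are two disjoint links. On a bidirected 2-connected graph, it becomes possible when such arcs are conditioned on strong connectivity. Thus the assumption normally made for convergence can itself supply privacy.

For intuition, take a ring in which at most one link fails per iteration. If all links but two are announced to be working, those two cannot both be down. A pair of agents whose link is down knows the state of the other link, and a pair whose link is up does not. This correlation is enough for secure computation between the two pairs, however far apart they are.

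Our building blocks come from cryptography. Crépeau and Kilian [12] obtained oblivious transfer from noise, and Kilian [13] found the two-party criterion on which our notion of interaction rests. We evaluate circuits as in [17], with groups acting as virtual parties [10], [21]. Helpers that publish their observations appear in key agreement [15], and packet loss was used to create keys in [16]. Our converse realizes a function of Kushilevitz [11] with quadratics and uses a stopping argument in the style of [18].

The closest network result is that of Kumaresan, Raghuraman and Sealfon [14]. They assume secure channels between all parties, and characterize which graphs of pairwise oblivious transfer channels suffice against a threshold coalition. To our knowledge, the classification for jointly random links is new, as is the use of connectivity as a source of privacy.

Section II gives the model and Section III the algorithm. Sections IV and V analyze convergence and privacy. Section VI treats specific networks, and Section VII concludes.

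*Notations:* $\mathcal V=\{1,\dots,m\}$, and $\oplus$ is addition modulo 2. For $H\subseteq\mathcal V$ we write $Y_H=(Y_i)_{i\in H}$. Distances between laws are total variation distances. A *table* is the joint probability matrix of two finite random variables.

## II. Problem Formulation and Preliminaries

### A. Objectives and Network

**Assumption 1.** Each $f_i$ is convex and $L$-smooth with $\|\nabla f_i(0)\|\le R$, and $\sum_i f_i$ is $\mu$-strongly convex.

We call such a tuple of objectives *admissible* and write $x^*$ for its minimizer.

**Assumption 2.** The base digraph $(\mathcal V,\mathcal E)$ is strongly connected. The network states $\omega(0),\omega(1),\dots$ are i.i.d. with a known law $P$ on a finite set, independently of the agents' data and randomness. A state determines the active arcs, and each arc of $\mathcal E$ is active with probability at least $p_0>0$. Agent $i$ observes $o_i(\omega)$, which determines its active incoming arcs.

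There are two main cases, in both of which $\omega$ is the set of active arcs.

- In an *acknowledged* network, $o_i$ lists the active arcs entering or leaving $i$. This is what agents know in [1].
- In an *unacknowledged* network, $o_i$ lists only the active arcs entering $i$.

A *link* is an unordered pair of agents joined by at least one arc of $\mathcal E$.

At iteration $k$, each agent sees $o_i(\omega(k))$ and places a message on each outgoing arc. The message is delivered if the arc is active, and no third agent sees it. Agents may use real-valued messages, private coins and any measurable rules. They may also hold independent keys, each given to some subset of the agents. After $K$ iterations, agent $i$ outputs $\hat x_i$. An asymptotically convergent method is covered by stopping it at a large $K$.

### B. Privacy

A coalition $C\subseteq\mathcal V$ follows the algorithm. Its *view* consists of its members' objectives, coins, keys, observations and messages.

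**Definition 1.** (Trust family) A trust family $\mathcal H$ is a collection of nonempty sets of agents, called *groups*, that cover $\mathcal V$. Each group is connected by the links inside it. Given $C$, a group is *intact* if it is disjoint from $C$, and *exposed* otherwise. An agent is *protected* if it belongs to an intact group.

When the groups are the links, the protected agents are exactly the legitimate agents with a legitimate neighbor in the base graph.

**Definition 2.** (Security) An algorithm is $(\varepsilon,\delta)$-*secure* for $\mathcal H$ if, for all admissible objectives:

1. $\Pr(\|\hat x_i-x^*\|>\varepsilon)\le\delta$ for every $i$;
2. the view of every coalition is within distance $\delta$ of a law that depends on the objectives only through $x^*$ and the objectives of the unprotected agents.

The second condition covers gradients, gradient differences and intermediate states together.

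### C. Interaction

For a table $q$, define

$$\rho(q)=\max_{a,a',b,b'}\min\Big\{q(a,b)q(a',b),\ \big|q(a,b)q(a',b')-q(a,b')q(a',b)\big|\Big\}.\tag{2}$$

Thus $\rho(q)>0$ exactly when two rows have overlapping supports and are not proportional.

A *probe* is an iteration in which every agent places a fresh uniform bit on each outgoing arc. The *record* $Y_i$ consists of $o_i$, the bits that $i$ sent, and the bits that it received.

**Definition 3.** (Interaction) Let $H,H'$ be disjoint groups, let $M=\mathcal V\setminus(H\cup H')$, and let $Z=Y_M$. Write $q_z$ for the table of $(Y_H,Y_{H'})$ given $Z=z$. The groups *interact* if $\rho(q_z)>0$ for some $z$ of positive probability.

All lemmas are proved in the Appendix.

**Lemma 1.**

(a) If $(A,B)$ has table $q$, then $\rho(q)=0$ if and only if $A$ and $B$ are independent given a variable that is a function of each of them. In particular, interaction is symmetric.

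(b) In an acknowledged network, call the state $y$ of the arcs lying inside neither $H$ nor $H'$ a *context*. Let $q^y$ be the table of the arcs inside $H$ and the arcs inside $H'$, given $y$. The groups interact if and only if $\rho(q^y)>0$ for some $y$ of positive probability.

(c) If $H,H'$ do not interact, there is a variable $w(\omega)$ that is a function of $o_{\mathcal V\setminus H}$ and also a function of $o_{\mathcal V\setminus H'}$. It determines $o_M$ and the states of all arcs between $H$ and $H'$. Given $w$, the observations $o_H$ and $o_{H'}$ are independent.

## III. Privacy-Preserving Algorithm Design

Suppose that every two disjoint groups interact. We make each group act as one party, and then let any two groups multiply secret bits.

*Communication.* A *step* consists of $D$ iterations in which every agent repeats the same messages. For large $D$, every arc delivers with high probability. An agent *publishes* a string by flooding it for $m-1$ steps.

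A member *tells* a string to its group along a fixed spanning tree. On each tree link, a fresh uniform pad is sent in an available direction. The endpoint holding the string then publishes its sum with the pad. This takes at most $m^2$ steps, and agents outside the group see only independent uniform strings. A group's random choices are made by one member and told to the others.

*Samples.* For each ordered pair of disjoint groups, fix $z$ with $\rho(q_z)>0$. After a probe reserved for this pair, the agents of $M$ publish their records. The members of $H$ and $H'$ tell their records to their own groups. The probe is *usable* if $Z=z$. Usable probes give independent samples $(A,B)$ with table $q=q_z$, where $H$ holds $A$ and $H'$ holds $B$.

Let $\pi_0$ and $\rho_0$ be the least values of $\Pr(Z=z)$ and $\rho(q)$ over all pairs. Set both to 1 if no two groups are disjoint.

*Transfer.* Group $H$ holds bits $u,r$, and group $H'$ holds a bit $v$. A transfer gives $H'$ the bit $r\oplus uv$. If the groups intersect, a common member computes this bit and tells it to $H'$.

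Otherwise, fix $a,a',b,b'$ attaining (2), and put $s=q(a,b)q(a',b')$ and $s'=q(a,b')q(a',b)$. For an integer parameter $N$, take $\lceil N/\rho_0\rceil$ fresh pairs of samples.

1. $H$ publishes the indices $j$ of the pairs in which it holds $(a,a')$ or $(a',a)$. It sets $\sigma_j=0$ or $1$, respectively.
2. Among these indices, $H'$ calls $j$ *blank* if it holds $(b,b)$. It calls $j$ *marked* if it holds $(b,b')$ or $(b',b)$, and sets $\tau_j=0$ or $1$, respectively.
3. $H'$ chooses a uniform set $I_v$ of $N$ marked indices and a uniform set $I_{1-v}$ of $N$ blank indices. It publishes $(I_0,I_1)$, or aborts if there are too few indices.
4. $H$ publishes $c_j=\sigma_j\oplus r$ for $j\in I_0$ and $c_j=\sigma_j\oplus r\oplus u$ for $j\in I_1$.
5. $H'$ takes the majority of $c_j\oplus\tau_j$ over $j\in I_v$, and complements it if $s<s'$.

The algorithm evaluates the circuit of Lemma 3 below, written with XOR gates, AND gates and the constant 1. We pass each output bit through a final AND with 1. Let $\Gamma$ be the total number of AND gates. The value of each wire is the XOR of one share per group, and a fixed group holds the constant.

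---

**Algorithm 1: Private Optimization from Link Interaction**

1. Run separate probes for each ordered pair of disjoint groups, and collect the samples.
2. Each agent encodes its objective as in Lemma 3. It splits the code into uniform XOR shares, one for each group containing it, and tells each share to that group. Other groups take share zero. Every group draws uniform shares of the circuit's random input bits.
3. Evaluate the gates in order. At an XOR gate, each group adds its two shares. At an AND gate with input shares $u_H,v_H$, every ordered pair $H\ne H'$ runs a transfer on $(u_H,r_{HH'},v_{H'})$, where $H$ draws $r_{HH'}$ uniformly. The new share of $H$ is
$$u_Hv_H\ \oplus\ \bigoplus_{H'\ne H}r_{HH'}\ \oplus\ \bigoplus_{H'\ne H}\big(r_{H'H}\oplus u_{H'}v_H\big).\tag{3}$$
4. The groups publish their output shares. Each agent adds them to obtain $\hat x_i$.

---

**Remark 1.** Algorithm 1 uses no keys. The AES layer of [1] can be added to hide message contents from an outside eavesdropper.

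## IV. Convergence Analysis

### A. Supporting Lemmas

**Lemma 2.** A transfer between disjoint groups has the following properties.

(a) It aborts or returns a wrong bit with probability at most $3e^{-N\rho_0^2/4}$.

(b) The joint law of the published messages and the samples of $H$ does not depend on $v$.

(c) The joint law of the published messages and the samples and coins of $H'$ depends only on $(v,r\oplus uv)$.

(d) The law of the published messages alone does not depend on $(u,r,v)$.

**Lemma 3.** Under Assumption 1, for all $\varepsilon>0$ and $\delta\in(0,1)$, there are a finite encoding of the individual objectives and a circuit on the codes and uniform random bits whose output $\tilde x$ satisfies the following. It always obeys $\|\tilde x-x^*\|\le\varepsilon$, and its law is within $\delta/2$ of a law determined by $x^*$. For quadratic objectives, the circuit has size polynomial in $m$, $d$ and $\log(2+L+R+1/\mu+1/\varepsilon+1/\delta)$.

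### B. Convergence Result

In the *ideal run* of Algorithm 1, every step delivers all messages and any missing samples are supplied. Each transfer also gives its receiver the correct bit, whatever its published messages were.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $n=|\mathcal H|$, and suppose that every two disjoint groups interact. With suitable parameters, Algorithm 1 stops after

$$K=O\!\left(\Gamma\Big(\frac{n^2}{\pi_0\rho_0^3}+\frac{m^2}{p_0}\Big)\log\frac{2mn\Gamma}{\delta}\right)\tag{4}$$

iterations. With probability at least $1-\delta/2$ it agrees with the ideal run, and then every output is within $\varepsilon$ of $x^*$.

*Proof.* Take $N=\lceil4\rho_0^{-2}\log(18n^2\Gamma/\delta)\rceil$. There are at most $n^2\Gamma$ transfers. By Lemma 2(a), the probability that any fails is at most $\delta/6$.

Each ordered pair needs

$$S=2\Gamma\lceil N/\rho_0\rceil\tag{5}$$

samples. Reserve $\lceil2S/\pi_0\rceil$ probes for it. By the Chernoff bound, the probability that some pair runs short is at most $n^2e^{-S/4}\le\delta/6$.

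The transfers at one gate run in parallel, so the algorithm uses $J=O(m^2\Gamma)$ steps. Take $D=\lceil p_0^{-1}\log(6m^2J/\delta)\rceil$. The probability that some arc stays inactive throughout some step is at most $m^2Je^{-p_0D}\le\delta/6$. These choices give (4).

In the ideal run, the XOR of (3) over all groups is $(\bigoplus_Hu_H)(\bigoplus_Hv_H)$. Hence the circuit is evaluated correctly, and Lemma 3 gives the accuracy. ∎

## V. Privacy Analysis

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mathcal H$ be a trust family.

(a) If every two disjoint groups interact, then Algorithm 1 is $(\varepsilon,\delta)$-secure for $\mathcal H$, for any prescribed $\varepsilon>0$ and $\delta\in(0,1)$.

(b) If some two disjoint groups do not interact, then no algorithm is $(\varepsilon,\delta)$-secure for $\mathcal H$ with $\varepsilon<3/4$ and $\delta<1/67$. This holds already for quadratics with $d=1$, $L=3$, $R=10$ and $\mu=5/6$, for any number of iterations.

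*Proof.* (a) Fix a coalition. If no group is intact, every agent is unprotected and there is nothing to prove. Otherwise, consider the ideal run. Give the coalition all data of the exposed groups, and all network states outside the probes. We show that this view can be generated from $\tilde x$ and the unprotected objectives.

We first reduce to the shares. The states outside the probes, the records published by the sets $M$, and the unused probes are independent of the objectives and the shares. Strings told to an intact group appear as independent uniform strings. The messages that tell a string to an exposed group can be generated from that string.

In the ideal run, the shares and the bits $r_{HH'}$ are independent of the samples, and different transfers use different samples. Condition on all shares and all these bits. By Lemma 2(b)–(d), what the coalition sees in a transfer can then be generated from the transfer inputs and outputs of the exposed groups. The same holds for intersecting groups, since a common member in $C$ exposes both of them.

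It remains to generate the exposed groups' shares and received bits, and the published output shares. Condition on all inputs of the circuit, including its random bits.

- *Input shares.* A protected agent gives a share to an intact group, so its shares in exposed groups are independent and uniform. The same is true of the shares of the random inputs. The shares of an unprotected agent are generated from its code.
- *Received bits.* A bit received from an exposed group is computed from data already generated. A bit received from an intact group is masked by a fresh $r_{HH'}$. It is therefore uniform and independent of everything generated before.
- *Output shares.* Consider a final AND gate. For intact $H\ne H'$, the bit $r_{HH'}$ enters exactly the shares of $H$ and $H'$ in (3), and affects no exposed group. So, given the exposed data, the intact shares are uniform subject to their XOR. That XOR is determined by the output bit and the exposed shares. Different output gates use independent bits.

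This generates the ideal view exactly. Replacing $\tilde x$ by the law in Lemma 3 costs $\delta/2$. Passing to the real run costs another $\delta/2$ by Theorem 1, which also gives the accuracy.

(b) Let $H,H'$ be disjoint groups that do not interact, and choose $i\in H$ and $j\in H'$. Let $f_i=\phi_a$ and $f_j=\psi_b$ with $a,b\in\{0,1,2\}$, and let all other objectives be zero. Table I gives the derivatives and the minimizers.

**Table I.** The minimizer of $\phi_a+\psi_b$.

| | $\psi_0'=3x-10$ | $\psi_1'=(x-5)/2$ | $\psi_2'=(x-10)/2$ |
|---|:-:|:-:|:-:|
| $\phi_0'=(x+5)/3$ | $5/2$ | $1$ | $4$ |
| $\phi_1'=2x$ | $2$ | $1$ | $2$ |
| $\phi_2'=2x-5$ | $3$ | $3$ | $4$ |

*Reduction to two parties.* Suppose that an algorithm is $(\varepsilon,\delta)$-secure with $\varepsilon<3/4$, and take $w$ from Lemma 1(c). Declare public the values $w(\omega(k))$ for $k<K$, the coins of $M$, and every key whose holders lie neither all in $H$ nor all in $H'$. Given these, the observations, coins and remaining keys of $H$ are independent of those of $H'$.

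In each iteration, let $H$ announce those of its messages that are delivered outside $H$, and then let $H'$ do likewise. The variable $w$ determines which messages these are. Everything that $M$ does is then a public function. Each of the two groups can compute what its members receive.

We obtain a two-party protocol with public coins. Its transcript, including those coins, is a function of the view of $\mathcal V\setminus H$, and also of the view of $\mathcal V\setminus H'$. Let $P_{ab}$ be its law. Agent $i$ is protected against the first coalition and agent $j$ against the second. By Table I, each of the pairs

$$(P_{01},P_{11}),\quad(P_{02},P_{22}),\quad(P_{20},P_{21}),\quad(P_{10},P_{12})\tag{6}$$

is at distance at most $2\delta$.

*Stopping argument.* Each announcement conditions only the speaker's private data. Its law given the earlier transcript therefore depends only on the speaker's input. Let $Q$ be the transcript law obtained by averaging the speaker's three conditional laws at every turn. On partial transcripts,

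$$dP_{ab}/dQ=\alpha_a\beta_b.$$

All factors start at 1. The $\alpha_a$ change only when $H$ speaks, and the $\beta_b$ only when $H'$ speaks.

Stop as soon as $\max_a\alpha_a>2\min_a\alpha_a$ or $\max_b\beta_b>2\min_b\beta_b$. Call these two events $E_1$ and $E_2$. Let $E_0$ be the event that the transcript ends without either.

On $E_1$, at the stopping time, we have $\beta_1,\beta_2\ge\beta_0/2$ and

$$|\alpha_0-\alpha_1|+|\alpha_0-\alpha_2|\ge\max_a\alpha_a-\min_a\alpha_a\ge\alpha_0/2.$$

Stopping cannot increase distances. The first two pairs in (6) thus give

$$\tfrac14P_{00}(E_1)\le\mathbb E_Q\big[\,|\alpha_0-\alpha_1|\beta_1+|\alpha_0-\alpha_2|\beta_2\,\big]\le8\delta.$$

Hence $P_{00}(E_1)\le32\delta$. The last two pairs give $P_{00}(E_2)\le32\delta$ in the same way.

Finally, let $F=\{|\hat x_i-5/2|<3/4\}$. Accuracy gives $P_{00}(F)\ge1-\delta$ and $P_{01}(F)\le\delta$. Given the transcript, the law of $\hat x_i$ depends only on $a$. Since $\beta_0\le2\beta_1$ on $E_0$, we get $P_{00}(E_0\cap F)\le2P_{01}(F)\le2\delta$. So $P_{00}(E_0)\le3\delta$, and adding the three bounds yields $1\le67\delta$. ∎

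**Remark 2.** Part (b) applies to the algorithm of [1], whose AES key is known to every agent. It does not conflict with the weaker guarantee stated there. It says nothing about security against computationally bounded coalitions.

The bound (4) can be poor, because any one value of $Z$ may be exponentially rare. We next identify the quantity that governs the cost. Consider an acknowledged network whose groups are its links, and assume that two disjoint links exist. For disjoint links $e,e'$, the tables $q^y$ of Lemma 1(b) have size at most $4\times4$. Let $\mathcal T$ be the set of tables of the same size with $\rho=0$, and put

$$\gamma=\min_{e\cap e'=\emptyset}\ \mathbb E_y\operatorname{dist}(q^y,\mathcal T).$$

**Theorem 3.** In this setting, let Assumptions 1 and 2 hold and let $\gamma>0$.

(a) On the quadratics of Theorem 2(b), every $(\varepsilon,\delta)$-secure algorithm with $\varepsilon<3/4$ needs $K\ge(1/67-\delta)/\gamma$ iterations.

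(b) There is an $(\varepsilon,2\delta)$-secure algorithm whose number of iterations is bounded by a fixed polynomial in $m$, $\Gamma$, $1/p_0$, $1/\gamma$ and $1/\delta$.

*Proof.* (a) Take $e,e'$ attaining $\gamma$. Keep the law of the context, and replace each $q^y$ by a nearest table in $\mathcal T$. The new law of $\omega$ is within $\gamma$ of $P$, and under it $e,e'$ do not interact.

The law of $K$ iterations changes by at most $K\gamma$. So the algorithm is $(\varepsilon,\delta+K\gamma)$-secure under the new law. Neither Lemma 1 nor the proof of Theorem 2(b) uses $p_0>0$. Hence $\delta+K\gamma\ge1/67$.

(b) We use the Łojasiewicz inequality [19, Section 2.6]: if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set, and $h$ vanishes wherever $g$ does, then $|h|^\kappa\le c|g|$ for some $c,\kappa\ge1$. There are finitely many table sizes, so

$$\operatorname{dist}(q,\mathcal T)^\kappa\le c\,\rho(q)$$

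with absolute constants.

Fix an ordered pair of disjoint links. With probability at least $\gamma/2$, the context satisfies $\operatorname{dist}(q^y,\mathcal T)\ge\gamma/2$. Call such contexts *good*. They satisfy $\rho(q^y)\ge\rho_0:=(\gamma/2)^\kappa/c$.

Define $S$ by (5) with this $\rho_0$, and note that $S$ does not depend on $\pi_0$. Put $\eta=\delta/(n^2S)$, and partition the tables into $O(\eta^{-16})$ cells of diameter at most $\eta$. For some cell, the good contexts with tables in that cell have total probability $\Omega(\gamma\eta^{16})$. Declare these contexts usable, and let $q$ be one of their tables.

In a probe for this pair, the agents now publish the context, and each of the two links keeps its own state as its sample. Given the contexts, the samples are independent, with laws within $\eta$ of $q$. The at most $n^2S$ samples that are used can therefore be coupled to exact samples, except with probability $n^2S\eta=\delta$.

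With exact samples, the proofs of Theorems 1 and 2(a) apply unchanged, with $\pi_0=\Omega(\gamma\eta^{16})$. Since $n\le m^2$, the bound (4) is polynomial. ∎

## VI. Applications to Network Models

Call a trust family *achievable* if $(\varepsilon,\delta)$-secure algorithms exist for all $\varepsilon,\delta>0$ and all parameters in Assumption 1. Assumption 2 is in force throughout.

### A. One Legitimate Neighbor

**Corollary 1.** In an acknowledged network, let the groups be the links.

(a) If the arcs are independent and two disjoint links exist, the family is not achievable.

(b) Suppose that $\mathcal E$ consists of both orientations of a 2-connected graph, and that the support of $P$ is the set of all strongly connected spanning subgraphs. Then the family is achievable. This includes independent arcs, with probabilities in $(0,1)$, conditioned on strong connectivity.

(c) Suppose that in each iteration an unobserved $p$ is drawn from a nondegenerate law on $(0,1)$, and the arcs are then active independently with probability $p$. The family is achievable on every strongly connected base digraph. If $p$ is uniform, then $\gamma\ge m^{-O(1)}$.

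(d) The family is achievable for Lebesgue-almost every law on the subsets of $\mathcal E$.

*Proof.* We apply Theorem 2 and Lemma 1(b).

(a) Every $q^y$ has rank one.

(b) Two disjoint links $e,e'$ lie on a common cycle. Deleting them splits the cycle into two paths. Extend these paths to a spanning forest with two trees, and let $U$ be the vertex set of one tree. Both $e$ and $e'$ contain an arc leaving $U$.

Switch off all other arcs leaving $U$, and switch on every arc that does not leave $U$. The graph is then strongly connected exactly when at least one of the two remaining arcs is active. The corresponding $2\times2$ subtable has three positive entries and one zero. Hence $\rho>0$.

(c) Choose one arc in each link, and fix all other arcs. The posterior law of $p$ is nondegenerate. The resulting $2\times2$ table is positive, and its determinant is

$$\mathbb E[p^2]\,\mathbb E[(1-p)^2]-\big(\mathbb E[p(1-p)]\big)^2=\operatorname{Var}(p)>0.$$

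So $\rho(q^y)>0$ for every context.

For uniform $p$, put $\ell=|\mathcal E|$. A configuration with $t$ active arcs has probability $t!(\ell-t)!/(\ell+1)!$. If the two links contain $k\le4$ arcs, the entries of $q^y$ are integer multiples of $(\ell-k+1)!/(\ell+1)!$. Thus $\rho(q^y)\ge(\ell+1)^{-8}$. Since $\rho$ is Lipschitz and vanishes on $\mathcal T$, we get $\gamma=\Omega((\ell+1)^{-8})$.

(d) Almost every law is strictly positive. For each pair of links, a fixed $2\times2$ minor is a nonzero polynomial in $P$, so it vanishes only on a null set. ∎

For example, take a bidirected path with $p$ uniform as in (c), and the quadratic sensor fusion problem of [1]. By Lemma 3 and Theorem 3(b), polynomially many iterations protect every agent with a legitimate neighbor, although each interior agent separates the network.

### B. No Legitimate Neighbor and Unacknowledged Links

We use the following theorem of Seymour and Thomas [20]. A graph has treewidth at least $t$ if and only if it has a family of connected vertex sets, any two of which intersect or are joined by an edge, such that no $t$ vertices meet every set.

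**Corollary 2.**

(a) In an acknowledged network with any law, no achievable family contains both a singleton $\{i\}$ and a group without $i$.

(b) In an unacknowledged network with independent arcs and probabilities in $(0,1)$, a family is achievable if and only if every two groups intersect or are joined by a link. In particular, the family of singletons is achievable exactly when all pairs of agents are linked. The largest $t$ for which some achievable family leaves an intact group against every coalition of size $t$ is the treewidth of the graph of links.

*Proof.* (a) No arc lies inside $\{i\}$, so the tables of Lemma 1(b) have one row.

(b) If no link joins two disjoint groups, their records are independent given $Z$, so they do not interact. Now suppose that an arc runs from $H$ to $H'$. Its state is random and independent of $o_{\mathcal V\setminus H'}$. The conclusion of Lemma 1(c) then fails, so the groups interact.

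The claims follow from Theorem 2 and the theorem of Seymour and Thomas. Adding $\mathcal V$ as a group makes their family cover all agents. ∎

## VII. Conclusions

For i.i.d. time-varying directed networks and honest-but-curious agents, we have characterized the connected trust groups that can be protected while revealing only the minimizer: any two must intersect or interact. In acknowledged networks, one legitimate neighbor therefore gives complete privacy under almost every link law, while independent links give no such guarantee.

The guarantee requires that the coalition observe the network only through its members. The algorithm evaluates a circuit and is much heavier than gradient tracking, and we have shown that circuit to be small only for quadratic objectives. Lighter algorithms, and a classification for networks with memory, remain open.

## Appendix

### A. Proof of Lemma 1

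(a) Suppose that $\rho(q)=0$. Sort the nonzero rows into classes of proportional rows. Different classes have disjoint supports, so the class is a function of $B$ as well as of $A$. Each class forms a block of rank one, which gives conditional independence.

Conversely, suppose that such a variable exists. Rows on which it has the same value are proportional, and rows on which it differs have disjoint supports. So $\rho(q)=0$.

(b) Fix $z$. Both groups record the states of the arcs between them and the bits delivered on those arcs. Hence $q_z$ is block diagonal, with one block for each value of these data. Within a block, the context $y$ is fixed.

A row of the block is specified by the arcs inside $H$ and by the bits sent by $H$ that were not delivered outside $H$. Columns are specified similarly. These bits are uniform and independent of $\omega$. The block is therefore a multiple of $q^y$ with rows and columns repeated.

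Every context of positive probability occurs in some block. Repetition and block sums do not change whether two rows overlap without being proportional.

(c) By (a), there is a variable $W$ that includes $Z$, is a function of $(Z,Y_H)$ and of $(Z,Y_{H'})$, and makes $Y_H,Y_{H'}$ conditionally independent.

Consider an arc from $H$ to $H'$ with probe bit $\xi$, and fix a value of $W$. If the arc can be active, then some possible value of $Y_{H'}$ determines $\xi$. As $\xi$ is part of $Y_H$, conditional independence forces $\xi$ to be constant given this value of $W$. If the arc could also be inactive, flipping $\xi$ in such an outcome would leave $(Z,Y_{H'})$, and hence $W$, unchanged. This is a contradiction. So $W$ determines the state of the arc, and arcs from $H'$ to $H$ are handled in the same way.

Let $w(\omega)$ be the value of $W$ when all probe bits are zero. On that event, $Y_i$ and $o_i$ determine each other. The event is independent of $\omega$, and it is an intersection of separate conditions on $Z$, $Y_H$ and $Y_{H'}$. Conditioning on it therefore preserves conditional independence, and $w$ has the stated properties. ∎

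### B. Proof of Lemma 2

For each value of $\sigma_j$, a pair is announced with that value and is

- blank with probability $q(a,b)q(a',b)$;
- marked with $\tau_j=\sigma_j$ with probability $s$;
- marked with $\tau_j\ne\sigma_j$ with probability $s'$.

The two values of $\sigma_j$ are equally likely. Consequently, given the announced indices, the $\sigma_j$ are independent uniform bits. The statuses (blank, marked or neither) are i.i.d. and independent of all samples of $H$.

(a) Each of the two statuses has probability at least $2\rho_0$ per pair, so each has expected count at least $2N$. By the Chernoff bound, an abort has probability at most $2e^{-N/4}$.

The sets $I_0,I_1$ are chosen from the statuses alone. After the complementation in step 5, the votes on $I_v$ are therefore independent, and each is correct with probability

$$\frac{\max(s,s')}{s+s'}\ge\frac{1+\rho_0}{2}.$$

Hoeffding's inequality bounds the decoding error by $e^{-N\rho_0^2/2}$.

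(b) The abort event does not involve $v$. Given the samples of $H$ and no abort, the statuses are exchangeable. So $(I_0,I_1)$ is uniform over ordered pairs of disjoint $N$-sets of announced indices, for either $v$. The remaining messages are functions of these sets and the data of $H$.

(c) Condition on the announcements and on the samples and coins of $H'$. The $\sigma_j$ remain independent, and they are uniform at blank indices. Thus the $c_j$ on $I_{1-v}$ are independent uniform bits. On $I_v$ we have $c_j=\sigma_j\oplus(r\oplus uv)$.

(d) By the argument for (b), the sets are independent of $v$ and of the $\sigma_j$. Given the sets, all $c_j$ are independent uniform bits. ∎

### C. Proof of Lemma 3

Take the least integer $k$ with $2^k\ge2d/\delta$, and put $h=\varepsilon/(2^k\sqrt d)$. Every admissible minimizer lies in the ball of radius $mR/\mu$. By the Arzelà–Ascoli theorem, the possible gradients on this ball split into finitely many classes of uniform diameter at most $\mu h/(2m)$. Encode $f_i$ by its class.

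If two admissible tuples have the same codes, their total gradients differ by at most $\mu h/2$ on the ball. By strong convexity, their minimizers differ by at most $h/2$.

For each tuple of codes that occurs, choose an admissible representative. Let $\Phi$ be its minimizer rounded to $h\mathbb Z^d$. Then $\|\Phi-x^*\|_\infty\le h$. The circuit outputs

$$\tilde x=\Phi+h\zeta,\qquad\zeta\ \text{uniform on }\{0,\dots,2^k-1\}^d.$$

Hence $\|\tilde x-x^*\|\le\sqrt d\,2^kh=\varepsilon$.

The rounding of $x^*$ differs from $\Phi$ by at most one grid step in each coordinate. Using it in place of $\Phi$ changes the law of $\tilde x$ by at most $d2^{-k}\le\delta/2$.

For quadratics, encode the coefficients of $\nabla f_i$ instead. Round them finely enough that the summed linear system has its solution within $h/2$ of $x^*$. Logarithmically many bits per coefficient suffice. Solving this rational system exactly and rounding the result takes a circuit of polynomial size. ∎
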